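# The Size Cost of Formal Fairness on Unbiased Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unbiased dataset can be fitted exactly by a model that ignores the protected features. This paper determines how much larger such a model may have to be. All features are binary, and the protected features are drawn independently for each example, every combination of values having probability at least $\gamma$. Suppose that some decision tree with $s$ leaves fits the data, and that the number of features is polynomial in $s$. For one protected feature and constant $\gamma$, with high probability a fair tree with $(1/4+o(1))s^2$ leaves also fits the data. The constant $1/4$ is optimal, even if the protected feature is a fair coin toss. The same holds for decision sets with short rules. For $\gamma=s^{-\alpha}$, the worst-case exponent of $s$ for trees is $\max(2,1+\alpha)$ with one protected feature, and it tends to $2+\alpha$ as the number of protected features grows. Two of the extremal datasets are exponentially large, but a quadratic gap for trees already occurs on datasets of polynomial size.

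## 1 Introduction

Decision trees and decision sets are chosen for being small enough to read. They are also expected to be fair. It therefore matters how much size a fairness requirement can cost.

Ignatiev, Cooper, Siala, Hebrard and Marques-Silva [9] gave a formal account of fairness through unawareness (FTU). They showed that biased data forces a choice between fairness and accuracy, whereas on unbiased data one can discard the protected features and still fit every example. Their synthesis method then looks for a smallest fair model, but they give no bound on its size. In their running example a tree learned from unbiased data is unfair, and they attribute this to the heuristic used to learn it.

No bound is possible without an assumption, since a protected feature could be a copy of a complicated class label. We make the overlap assumption familiar from causal inference [12]: every individual has probability at least $\gamma$ of belonging to each protected group. The most benign case is a single protected feature set by a coin toss. Such a feature says nothing about the class, so one might expect to discard it at almost no cost. We show that the cost can be quadratic. On some unbiased datasets, *every* learner that returns an accurate model of near-minimum size must discriminate on the coin toss.

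Table 1 gives the results for trees. Its first row also holds for decision sets with short rules. The upper bounds come from polynomial-time repairs of the unfair model.

| Protected features | $\gamma$ | Upper bound | Lower bound |
|---|---|---|---|
| one | constant | $(1/4+o(1))s^2$ | $(1/4-o(1))s^2$ |
| one | $s^{-\alpha}$, $\alpha>0$ | $O(s^2+s^{1+\alpha}\log s)$ | $\Omega(s^2+s^{1+\alpha})$ |
| $r$, with $2^r\ge\alpha+2$ | $s^{-\alpha}$, $\alpha\ge1$ | $O(s^{2+\alpha}\log s)$ | $\Omega(s^{2+\alpha})$ |
| $r\ge3$ | $s^{-\alpha}$, $0<\alpha<1$ | $O(s^{2+\alpha}\log s)$ | $\Omega(s^{2+\alpha-5\alpha/(2^r+1)})$ |

Table 1: Worst-case size of a smallest accurate fair tree, given an accurate tree with $s$ leaves and $s^{O(1)}$ features. The bounds hold with high probability, for fixed $r$ and $\alpha$.

To our knowledge, these are the first bounds of this kind. Work on optimal fair trees and rule sets [1, 10, 11] measures trade-offs experimentally, under statistical fairness criteria. Recent formal work studies how to check fairness under constraints between features [6]. Dwork et al. [7] prove that a single tree of bounded size can be less accurate than one such tree per group, for a worst-case distribution. Blanc, Lange and Tan [3] remove the random nodes from a stochastic tree, at size $s^{O(1/\varepsilon^2)}$ and additive error $\varepsilon$ on uniform inputs. Their coins are tossed after the tree is fixed. Ours are part of the data, so the learner can adapt to them.

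The closest mathematical precedent concerns graph colouring, a special case of minimizing a decision set. If the edges of a graph are split at random into two halves, colourings of the halves combine into a product colouring of the whole [5]. For graphs of polynomial size this quadratic bound is far from tight, because the true loss is at most logarithmic in the number of vertices [2, 5]. Our first lower bound shows that for general datasets the product construction is asymptotically optimal.

Section 2 fixes the setting, and Section 3 proves the upper bounds. Sections 4 and 5 give the lower bounds for one and for several protected features. Section 6 lists what remains open.

## 2 Preliminaries

**Classification problems.** We mostly follow the notation of [9]. There are $K$ binary features, of which $r$ are protected. A point is written $(\mathbf x,\mathbf y)$, where $\mathbf y\in\{0,1\}^r$ is the protected part. The $g=2^r$ values of $\mathbf y$ are called *groups*. Examples are positive (class 1) or negative (class 0). A model $\varphi$ is *accurate* if it classifies all examples correctly. The vector whose only 1 is at feature $f$ is denoted by $\mathbf e_f$, and a set of features is identified with its characteristic vector.

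**ML models.** A decision tree tests one feature at each internal node. Its *size* is its number of leaves, which exceeds its number of internal nodes by one. A decision set is a DNF formula for the positive class. Its terms are called *rules*, and its *size* is its total number of literals. A tree with $s$ leaves gives a decision set with at most $s$ rules.

**Fairness.** As in [9], a model is *fair* if $\varphi(\mathbf x,\mathbf y)$ does not depend on $\mathbf y$. Fixing $\mathbf y=\mathbf 0$ adds no leaves or rules, so we may assume that a fair model mentions no protected feature.

**Definition 1 (Exposed example).** *An example with non-protected part $\mathbf x$ and class $c$ is* exposed *by $\varphi$ if $\varphi(\mathbf x,\mathbf v)\ne c$ for some group $\mathbf v$.*

Exposure does not depend on the example's own group. For an accurate model, the exposed examples are those whose prediction is not existentially fair in the sense of [9].

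**Definition 2 (Population).** *A* population with overlap $\gamma$ *is a finite list of pairs $\langle\mathbf x_i,c_i\rangle$, in which equal vectors have equal classes, together with independent random groups $\mathbf y_i$ such that $\Pr[\mathbf y_i=\mathbf v]\ge\gamma$ for all $i$ and $\mathbf v$. Its dataset consists of the examples $\langle(\mathbf x_i,\mathbf y_i),c_i\rangle$. A* coin-toss population *has $r=1$ and $\gamma=1/2$.*

The dataset is unbiased for every outcome, and its accurate fair models do not depend on the outcome. The law of $\mathbf y_i$ may depend on $\mathbf x_i$ and $c_i$. We write *w.h.p.* for "with probability tending to 1 as the size parameter grows".

**Running example.** The following dataset shows how a quadratic gap can arise.

*Example 1.* Let $B_0$ and $B_1$ be disjoint sets of $t$ features. The negative examples are the $2t$ vectors $\mathbf e_f$. The positive examples are the $t^2$ vectors $\mathbf e_f+\mathbf e_{f'}$ with $f\in B_0$ and $f'\in B_1$. In an accurate fair decision set, a rule covering $\mathbf e_f+\mathbf e_{f'}$ must contain both $f$ and $f'$, so $t^2$ rules are needed. Now suppose that $\mathbf e_f$ is in group $1-v$ whenever $f\in B_v$. Then the $2t$ rules

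$$(y=v)\wedge f,\qquad v\in\{0,1\},\ f\in B_v \tag{1}$$

are accurate. However, coin tosses produce this outcome only with probability $4^{-t}$. Section 4 obtains almost the same gap for almost all outcomes.

## 3 Removing Protected Features from a Model

We first show that a small accurate model exposes few examples, by the counting argument behind Occam's razor [4]. For $0<\delta<1$, let

$$\beta(m)=\gamma^{-1}\bigl(m\ln(16K)+\ln(1/\delta)\bigr).$$

**Proposition 1.** For any population with overlap $\gamma$, with probability at least $1-\delta$, every accurate tree or decision set, of any size $m\ge1$, exposes at most $\beta(m)$ examples.

*Proof.* There are at most $4^{m-1}K^{m-1}2^m$ trees of size $m$. There are at most $(4K)^m$ decision sets of size $m$ with non-empty rules, as one can list the literals and mark where each rule ends. (An accurate decision set with an empty rule exposes no example.) The total is at most $(8K)^m$.

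A fixed model that exposes $E$ examples is accurate with probability at most $(1-\gamma)^E\le e^{-\gamma E}$. The failure probability is thus at most $\sum_{m\ge1}(8K)^m(16K)^{-m}\delta=\delta$. □

The next statement holds for every outcome.

**Proposition 2.** Let $\varphi$ be an accurate model that exposes $E$ examples. An accurate fair model of the following size can be computed in polynomial time.

1. If $r=1$ and $\varphi$ is a decision set with $s$ rules: a decision set with at most $s^2/4+1+E$ rules.
2. If $r=1$ and $\varphi$ is a tree with $s$ leaves: a tree with at most $s^2/4+1+E$ leaves.
3. For any $r$, if $\varphi$ is a tree with $s$ leaves and depth $d$: a tree with at most $s+(d+1)E$ leaves.

*Proof.* (1) Suppose that $s_0$ rules contain $\neg y$, $s_1$ contain $y$, and $s_*$ contain neither. Then $\varphi(\mathbf x,0)\wedge\varphi(\mathbf x,1)$ has a DNF with

$$s_*+s_0s_1\le\max(s,s^2/4)\le s^2/4+1$$

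rules. It rejects every negative example and accepts every positive example that is not exposed. For each exposed positive example, add a rule that specifies its vector $\mathbf x$ completely.

(2) Any $m\ge1$ examples can be classified by a fair tree with at most $m$ leaves, by repeatedly testing a non-protected feature on which two of them differ. We call this *memorizing* them.

Consider a topmost node that tests $y$, with subtrees of $a$ and $b$ leaves. Fix $y$ accordingly in both subtrees, and replace the node by the first subtree with a copy of the second at each leaf. This gives at most $ab\le(a+b)s/4$ leaves. After doing so at all such nodes, we have a tree with at most $\max(s,s^2/4)$ leaves, on each of which $\varphi(\cdot,0)$ and $\varphi(\cdot,1)$ are constant. Where the two values agree, they are correct for every example at the leaf. Where they disagree, every example at the leaf is exposed. Memorizing these examples adds at most $E$ leaves in total.

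(3) Start from the tree for $\varphi(\cdot,\mathbf 0)$ and call its leaves *open*. While an open leaf misclassifies some example $i$, replace that leaf by a chain testing the non-protected literals on the path of $(\mathbf x_i,\mathbf y_i)$ in $\varphi$. The side exits of the chain are open and keep the old label. Its end is *closed*.

Every $\mathbf x$ reaching this closed leaf has $\varphi(\mathbf x,\mathbf 0)=1-c_i$ and $\varphi(\mathbf x,\mathbf y_i)=c_i$. So all examples at closed leaves are exposed. Each step moves at least one example to a closed leaf, so there are at most $E$ steps, each adding at most $d$ leaves. Finally, memorize the examples at the closed leaves. □

Propositions 1 and 2 together give the following bounds.

**Proposition 3.** For any population with overlap $\gamma$, with probability at least $1-\delta$, the following hold for all accurate models simultaneously.

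1. If $r=1$, a decision set with $s$ rules and $\lambda$ literals yields an accurate fair one with at most $s^2/4+1+\beta(\lambda)$ rules.
2. If $r=1$, a tree with $s$ leaves yields an accurate fair one with at most $s^2/4+1+\beta(s)$ leaves.
3. For any $r$, a tree with $s$ leaves and depth $d$ yields an accurate fair one with at most $s+(d+1)\beta(s)$ leaves.

The upper bounds in Table 1 follow by taking $\delta=1/s$ and using $d<s$. For decision sets and constant $\gamma$, the bound is $(1/4+o(1))s^2$ whenever the average rule length is $o(s/\log K)$. This is what we mean by short rules.

*Remark 1.* For constant $\gamma$ and $K=s^{O(1)}$, a tree of depth $O(\log s)$ can be made fair with $O(s\log^2s)$ leaves. In this regime a quadratic gap requires depth $\Omega(s/\log s)$.

## 4 One Protected Feature

### 4.1 The Constant 1/4 Is Optimal

We replace the two sets of Example 1 by exponentially many, so that almost every outcome of the coins suits some pair of them. The sets must overlap little, so that a fair model cannot profit from having so many. We use the standard random construction of lossless expanders (see [8]). A word $\sigma\in[q]^t$ is identified with the set $\{(i,\sigma_i):i\in[t]\}$.

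**Lemma 1.** Let $0<\varepsilon<1$ and $q\ge N_0(8R^{1/t})^{1/\varepsilon}$. Draw $R$ words independently and uniformly from $[q]^t$. With probability at least $2/3$, for every $N\le N_0$, any $N$ of the words have a union of size at least $(1-\varepsilon)Nt$.

*Proof.* Fix $N$ of the words and reveal their $Nt$ symbols in turn. Each symbol repeats an earlier one in the same coordinate with conditional probability at most $N_0/q$. The probability of more than $\varepsilon Nt$ repeats is at most

$$2^{Nt}(N_0/q)^{\varepsilon Nt}\le4^{-Nt}R^{-N}.$$

Summing over the at most $R^N$ choices of words, and then over $N$, gives at most $1/3$. □

**Proposition 4.** For all large $t$ there is a coin-toss population with $5t^7+1$ features such that:

1. w.h.p. there are an accurate decision set with $2t$ rules of two literals each, and an accurate tree with $2t+2$ leaves;
2. every accurate fair decision set has at least $\lfloor t-t/\log_2t\rfloor^2$ rules, and every accurate fair tree has at least that many leaves.

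*Proof.* Put $\varepsilon=1/\log_2t$, $R=4^t$, $N_0=5t$ and $q=5t^6$. These values satisfy the hypothesis of Lemma 1. The non-protected features are the elements of $[t]\times[q]$, and the $R$ random words are called *blocks*. The negative examples are the vectors $\mathbf e_f$. The positive examples are all sets of features that meet every block.

*Choice of the blocks.* Call the coins *good* if, for each $v\in\{0,1\}$, there is a block $B_v$ such that $\mathbf e_f$ is in group $1-v$ for all $f\in B_v$. By the Chernoff bound, w.h.p. each group contains at least $q/3$ of the vectors $\mathbf e_{(i,1)},\dots,\mathbf e_{(i,q)}$, for every $i$. For such coins, the probability over the blocks that they are not good is at most $2(1-3^{-t})^{4^t}=o(1)$.

By Markov's inequality and Lemma 1, we can fix blocks that satisfy the conclusion of the lemma and for which the coins are good w.h.p. In particular, two of the blocks are disjoint, so no vector is both positive and negative.

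*Small unfair models.* For good coins, the rules (1) are accurate. So is the tree that tests $y$ and then, in branch $v$, tests the features of $B_v$ until it finds a 1.

*Fair models.* It suffices to treat decision sets. Take an accurate fair one with $m\le t^2$ rules, each covering some positive example. Every rule contains at least two unnegated features. Indeed, a rule whose only unnegated feature is $f$ accepts $\mathbf e_f$. A rule with none accepts $\mathbf e_f$ for any $f$ in a positive example that it covers.

Choose two unnegated features from each rule. These pairs form a graph with at most $m$ edges, and *every set that meets all blocks contains an edge*.

Let $V$ be the set of endpoints of the edges, so $|V|\le2t^2$. Fewer than $5t$ blocks lie inside $V$, since any $5t$ blocks cover at least $5(1-\varepsilon)t^2>2t^2$ features. Put $p=\lfloor(1-\varepsilon)t\rfloor$. Any $N$ of the blocks inside $V$ cover at least $pN$ features. By Hall's theorem, these blocks have pairwise disjoint subsets of size $p$.

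Pick one feature uniformly and independently from each of these subsets, and add all features outside $V$. The resulting set meets every block, so it always contains an edge. It contains any given edge with probability at most $1/p^2$. Hence $m\ge p^2$. □

With $s=2t$ rules or $s=2t+2$ leaves, the lower bound is $(1/4-o(1))s^2$. This matches Proposition 3.

*Remark 2.* On these datasets, w.h.p. every accurate tree within a factor $s/5$ of minimum size is unfair. Replacing a heuristic learner by an exact one therefore does not remove unfairness on unbiased data.

### 4.2 Small Datasets and Non-Accurate Models

The population above has exponentially many examples. For trees, a quadratic gap also occurs with polynomially many, and it persists when the fair tree may make some errors.

**Proposition 5.** For every large multiple $n$ of 40 there is a coin-toss population with $n+1$ features and $n^4+n$ examples such that:

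1. with probability at least $1-1/n$ there is an accurate tree with $n+2$ leaves;
2. every fair tree with fewer than $n/40$ errors has at least $n^2/800$ leaves.

*Proof.* The negative examples are $\mathbf e_1,\dots,\mathbf e_n$. The positive examples are $n^4$ sets of size $w=\lceil5\log_2n\rceil$, chosen with the following property:

(∗) if $|Q|\le n/10$ and $f\notin Q$, then at least $n$ positive examples contain $f$ and avoid $Q$.

Such sets exist. For large $n$, a uniform $w$-set contains $f$ and avoids $Q$ with probability at least $n^{-1}(7/8)^{w-1}\ge n^{-2}$. By the Chernoff bound, $n^4$ independent sets violate (∗) with probability at most $n2^ne^{-n^2/8}<1$.

For (1), test $y$. In branch $v$, test each $f$ for which $\mathbf e_f$ is in group $1-v$, and answer 1 exactly when a 1 is found. All negative examples are classified correctly. Each positive example is misclassified with probability $2^{-w}\le n^{-5}$.

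For (2), we may assume that no path tests a feature twice. The path of the zero vector has at least $n/20$ tests. Otherwise its leaf would receive more than $n/2$ negative examples and, by (∗), at least $n$ positive ones.

Let $f_1,\dots,f_{n/20}$ be the first features tested on this path. At least $n/40$ of the vectors $\mathbf e_{f_i}$ are classified correctly. By (∗), the path of each such vector has more than $n/10$ tests with answer 0. More than $n/20$ of these lie in the 1-subtree of the node testing $f_i$. These subtrees are disjoint, which gives $n^2/800$ nodes. □

The number of errors allowed here is optimal up to a logarithmic factor. By Proposition 1, fixing $y=0$ in the small tree gives, w.h.p., a fair tree with at most $n+2$ leaves and $O(n\log n)$ errors.

*Remark 3.* A term of order $s/\gamma$ in Proposition 3(2) is also necessary. Take $2m$ unit vectors with $m=\lceil s/\gamma\rceil$, half in each class, and let $y$ differ from the class with probability $\gamma$. Testing $y$ and then picking off the exceptions takes $O(s)$ leaves w.h.p. In an accurate fair tree, the path of the zero vector tests all $m$ features of one class. A coin-toss population has overlap $\gamma$ for every $\gamma\le1/2$, so this and Proposition 4 give the second row of Table 1.

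## 5 Several Protected Features

With one protected feature, an exposed example costs one extra leaf. With several, Proposition 2 charges it a whole path. This section shows that the higher cost can be real.

Throughout, $\gamma=s^{-\alpha}$, and constants may depend on $\alpha$ and $r$. The groups are numbered $0,\dots,g-1$, and each group $j$ has an associated set of features called *row $j$*. Each example has a *home* group. It falls into each other group with probability $\gamma$, and otherwise stays at home. For large $s$ this gives overlap $\gamma$.

### 5.1 Small Overlap

When $\gamma\le1/s$, the unfair tree can afford to handle separately each positive example that is away from home.

**Proposition 6.** Fix $\alpha\ge1$ and $r$ with $2^r\ge\alpha+2$. For all large $s$ there is a population with overlap $s^{-\alpha}$, and with $s^{O(1)}$ features and examples, such that w.h.p. some accurate tree has $O(s)$ leaves, while every accurate fair tree has $\Omega(s^{2+\alpha})$ leaves.

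*Proof.* Let $w=\lfloor s^{(1+\alpha)/(g-1)}\rfloor\le s$ and $t=\lfloor s/w\rfloor$, so that $s/2\le wt\le s$. Row $j$ consists of $w$ *bundles* $(j,1),\dots,(j,w)$, each of $t$ features.

For each group $h$ and each tuple $(u_j)_{j\ne h}$ over $[w]$ there is a positive example $a$, with an additional feature $\mathrm{id}_a$. This example is 1 exactly on $\mathrm{id}_a$ and on the bundles $(j,u_j)$ with $j\ne h$. Setting any one feature of row $h$ to 1 gives a negative example, called a *neighbour* of $a$. The example $a$ and its $wt$ neighbours have home $h$. There are at most $gs/\gamma$ positive examples.

*A small unfair tree.* First determine the group $v$. Test $\mathrm{id}_a$ for each positive example $a$ that is in group $v$ and away from home. On answer 1, memorize $a$ together with its neighbours in group $v$. If all these tests fail, test row $v$ and answer 1 exactly when it is all zero. This is accurate: the remaining positive examples have home $v$, and a negative example has a 1 in every row.

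The tree has at most $g(s+1)+\sum_aZ_a$ leaves, where the $Z_a$ are independent. Each $Z_a$ is zero except with probability $(g-1)\gamma$, in which case it is distributed as $1+\mathrm{Bin}(wt,\gamma)$. Since $wt\gamma\le1$, we have $\mathbb E Z_a\le2g\gamma$ and $\mathbb E Z_a^2\le5g\gamma$. The sum has mean and variance $O(s)$, so it is $O(s)$ w.h.p.

*Fair trees.* In an accurate fair tree, the path of $a$ tests its entire home row, or else a neighbour would reach the same leaf. Call a node *private* to $a$ if $a$ is the only positive example reaching it.

Fix $u\in[w]^g$. Let $P$ be the path of the vector that is 1 exactly on the $g$ bundles $(j,u_j)$. Choose $h$ so that $P$ never tests bundle $(h,u_h)$, if possible. Otherwise choose $h$ so that, among the $g$ bundles, the first test of $(h,u_h)$ comes latest. Let $a$ be the positive example given by $h$ and $(u_j)_{j\ne h}$.

Until it first meets bundle $(h,u_h)$, the example $a$ can leave $P$ only by answering 1 to $\mathrm{id}_a$. If it does, all its later nodes are private. If it does not, then by the choice of $h$ it has already answered 1 in every bundle $(j,u_j)$ with $j\ne h$, which no other positive example does. In both cases, all $t$ features of bundle $(h,u_h)$ are tested at nodes private to $a$.

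Such a node determines $a$, and the feature it tests determines $u_h$. So different tuples $u$ give different nodes, and there are at least $w^gt\ge w^{g-1}s/2=\Omega(s^{2+\alpha})$ nodes. □

### 5.2 Intermediate Overlap

For larger $\gamma$, memorizing the neighbours costs too much. We instead let the unfair tree choose its tests according to the set of examples that are away from home. Lemma 1 ensures that different sets require mostly different tests.

**Proposition 7.** Fix $0<\alpha<1$ and $r\ge3$. For all large $s$ there is a population with overlap $s^{-\alpha}$ and $s^{O(1)}$ features such that w.h.p. some accurate tree has $O(s)$ leaves, while every accurate fair tree has $\Omega(s^{2+\alpha-5\alpha/(g+1)})$ leaves.

*Proof.* Put $w=\lfloor s^{\alpha/(g+1)}\rfloor$, $z=w^g$ and $L=\lceil(g+1)/\alpha\rceil$. Let $\ell$ be a prime with $s/w\le\ell\le2s/w$. Then $z\le\ell$ and $z\gamma\le1/w$.

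*Sites and lines.* A *site* is a pair $\omega=(p,u)$ with $p\in\mathbb Z_\ell$ and $0\le u<z$. We call $u$ its *type*, and write $u_0,\dots,u_{g-1}$ for the digits of $u$ in base $w$. The *lines of row $j$* are

$$C_{j,i}=\{(p,u):p+ju\equiv i\pmod\ell\},\qquad i\in\mathbb Z_\ell.$$

They partition the sites. A line has exactly one site of each type, and lines of different rows share at most one site.

A set $D$ of sites is *thin* if it has at most $L$ sites on each line and at most $\ell/4$ sites of each type. There are at most $(2\ell)^{L\ell}$ thin sets. Apply Lemma 1 with word length $\ell$, $N_0=\ell$, $\varepsilon=1/4$ and $q=\ell(8(2\ell)^L)^4$. We obtain a word $\sigma(D)$, indexed by $\mathbb Z_\ell$, for each thin set $D$. The words of any $N\le\ell$ distinct thin sets have a union of size at least $3N\ell/4$.

*The population.* Row $j$ contains two kinds of features:

- *line features* $(C,A,\tau)$, where $C$ is a line of row $j$, $A\subseteq C$, $|A|\le L$ and $\tau\in[q]$;
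- *digit features* $(j,b,k)$, where $0\le b<w$ and $k\in[\ell]$.

There are $s^{O(1)}$ features in all. For a site $\omega$ of type $u$, let $\mathbf x_\omega$ be 1 on $(C,A,\tau)$ exactly when $\omega\in C\setminus A$, and 0 on $(j,b,k)$ exactly when $u_j=b$. For each group $h$, the positive example $\mathbf x_{\omega,h}$ is obtained from $\mathbf x_\omega$ by setting all line features of row $h$ to 0. Its home is $h$.

For thin $D$, define

$$\Lambda(j,D)=\{(C_{j,i},\,D\cap C_{j,i},\,\sigma_i(D)):i\in\mathbb Z_\ell\},\qquad \Gamma(j,b,D)=\Lambda(j,D)\cup\{(j,b,k):k\in[\ell]\}.$$

Call the sets $\Gamma(j,b,D)$ *keys*. From the definitions,

$$\mathbf x_{\omega,h}\text{ is zero on }\Gamma(j,b,D)\iff b=u_j\ \text{ and }\ (j=h\text{ or }\omega\in D). \tag{2}$$

The negative examples are all vectors that have a 1 in every key, with arbitrary homes. No positive example is among them, by (2) with $j=h$ and $D=\emptyset$.

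*A small unfair tree.* Let $D_j$ be the set of sites $\omega$ such that some $\mathbf x_{\omega,h}$ with $h\ne j$ falls into group $j$. Sites enter $D_j$ independently, each with probability at most $g\gamma$. Since $w^L=\Omega(s)$, the probability that some $D_j$ is not thin is at most

$$g^2\ell\,(g/w)^{L+1}+gz\,2^\ell(g\gamma)^{\ell/4}=o(1).$$

Suppose that all are thin. The tree determines the group $j$ and tests $\Lambda(j,D_j)$, rejecting on any 1. It then finds the first $b$ for which $(j,b,1)$ is 0, and rejects if there is none. Finally, it accepts exactly when all features $(j,b,k)$ are 0.

This tree accepts only vectors that are zero on a key. By (2), it accepts every positive example. It has $g(\ell+w\ell+1)=O(s)$ leaves.

*Fair trees.* Fix an accurate fair tree. The path of each positive example tests some entire key, with all answers 0. Otherwise, setting the untested features to 1 would give a negative example at the same leaf. Choose one such key for each positive example.

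For a type $u$, let $S_u$ be the path that answers 0 to all line features and answers digit features according to $u$. Cut $S_u$ just after the first test at which $\lfloor\ell/2\rfloor$ features of some $\Lambda(j,D)$ have been seen, if there is such a test. Call a site $\omega$ of type $u$ *early* if $\mathbf x_\omega$ leaves $S_u$ at one of the retained tests.

If there is no cut, then $S_u$ contains no key. All positive examples of type $u$ must then leave it, so all sites of type $u$ are early. If there is a cut, the features that cause it lie on $\lfloor\ell/2\rfloor$ disjoint lines. The site of type $u$ on each of these lines is early, unless it belongs to the thin set $D$. In both cases at least $\ell/5$ sites of type $u$ are early. Thus there are at least $z\ell/5$ early sites.

For an early site $\omega$, let $\nu$ be the node where $\mathbf x_\omega$ leaves $S_u$. It tests a line feature of some line $C\ni\omega$, in some row $j_0$. We use four facts.

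- Every $\mathbf x_{\omega,h}$ with $h\ne j_0$ enters the 1-subtree of $\nu$.
- At least $\ell/2$ line features of the key of such an example are tested in that subtree.
- Every positive example entering the subtree has its site on $C$.
- Different nodes $\nu$ have disjoint 1-subtrees, since no line feature is answered 1 above $\nu$.

Call $\omega$ *foreign* if, for some $h\ne j_0$, the key of $\mathbf x_{\omega,h}$ lies in a row other than $h$. Call the other early sites *native*.

*Foreign sites.* Suppose that $N$ foreign sites share the node $\nu$. They lie on $C$, so $N\le z\le\ell$. By (2), each belongs to the thin set of a key witnessing that it is foreign. A thin set has at most $L$ sites on $C$, so these keys involve $N'\ge N/L$ distinct thin sets.

The corresponding words have a union of size at least $3N'\ell/4$. For each word, all but at most $\ell/2$ of its pairs $(i,\sigma_i(D))$ occur in features tested in the 1-subtree of $\nu$. This subtree therefore tests at least $N'\ell/4$ distinct features. Summing over $\nu$, the tree has at least $\ell/(4L)$ nodes per foreign site.

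*Native sites.* Follow the path of $\mathbf x_\omega$, where $\omega$ is native. At a node of this path, call row $h$ *hit* if one of its line features has already been answered 1. Call it *settled* if some feature $(h,u_h,k)$ has already been tested. The example $\mathbf x_{\omega,h}$ follows this path as long as row $h$ is not hit.

Let $\mu$ be the first node after $\nu$ at which two rows are hit, or at most one row other than $j_0$ is unsettled. Such a node exists. Indeed, if only row $j_0$ is hit at the leaf, then every $\mathbf x_{\omega,h}$ with $h\ne j_0$ reaches that leaf, and its key settles row $h$.

Positive examples from at most $w^2$ sites reach $\mu$. If two rows are hit, the site lies on two known lines of different rows, and so is determined. Otherwise the site lies on $C$ and all but at most two digits of its type are known.

Moreover, some $\mathbf x_{\omega,h}$ reaches $\mu$ with at least $\ell/2$ tests still to pass. If $\mu$ is the child of $\nu$, this follows from the first two facts above. If not, then at the parent of $\mu$ only row $j_0$ is hit, and at least two other rows are unsettled. The test at the parent belongs to a single row. Hence some row $h\ne j_0$ is neither hit nor settled at $\mu$. Then $\mathbf x_{\omega,h}$ reaches $\mu$, and all $\ell$ digit features of its key remain to be tested.

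Each native site thus accounts for at least $\ell/2$ nodes, and each of these nodes is counted for at most $w^2$ sites. The tree has at least $\ell/(2w^2)$ nodes per native site.

At least $z\ell/10$ early sites are of the same kind. As $L$ is constant, the number of nodes is

$$\Omega(z\ell^2/w^2)=\Omega(s^2w^{g-4})=\Omega\bigl(s^{2+\alpha-5\alpha/(g+1)}\bigr).\qquad\square$$

## 6 Conclusions and Research Directions

On unbiased data, FTU costs no accuracy [9], but it can cost a great deal of size, even when the protected feature is pure noise. With one protected feature, constant overlap and polynomially many features, the worst case is $(1/4+o(1))s^2$ for trees and for decision sets with short rules. No synthesis method can improve on this, since the lower bound applies to all accurate fair models. For trees and overlap $s^{-\alpha}$, allowing sufficiently many protected features raises the exponent from $\max(2,1+\alpha)$ to $2+\alpha$ when $\alpha\ge1$, and arbitrarily close to $2+\alpha$ when $0<\alpha<1$.

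Several questions remain open. Propositions 4 and 7 use exponentially many examples, and we do not know whether their bounds can be attained with polynomially many. For $0<\alpha<1$, the exponent is determined only in the limit of many protected features, and its value for a fixed $r\ge2$ is unknown. We also have no matching bounds for decision sets with long rules or several protected features, or for decision lists.

## References

1. Aghaei, S., Azizi, M.J., Vayanos, P.: Learning optimal and fair decision trees for non-discriminative decision-making. In: AAAI (2019)
2. Alon, N., Krivelevich, M., Sudakov, B.: Subgraphs with a large cochromatic number. J. Graph Theory **25**, 295–297 (1997)
3. Blanc, G., Lange, J., Tan, L.Y.: Learning stochastic decision trees. arXiv:2105.03594 (2021)
4. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Occam's razor. Inf. Process. Lett. **24**(6), 377–380 (1987)
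5. Bukh, B., Krivelevich, M., Narayanan, B.: Colouring random subgraphs. arXiv:2312.08340 (2023)
6. Cooper, M.C., Bousdira, I.: Fairness of classifiers in the presence of constraints between features. arXiv:2605.00592 (2026)
7. Dwork, C., Immorlica, N., Kalai, A.T., Leiserson, M.: Decoupled classifiers for fair and efficient machine learning. arXiv:1707.06613 (2017)
8. Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications. Bull. Amer. Math. Soc. **43**, 439–561 (2006)
9. Ignatiev, A., Cooper, M.C., Siala, M., Hebrard, E., Marques-Silva, J.: Towards formal fairness in machine learning. In: CP (2020)
10. Jo, N., Aghaei, S., Gómez, A., Vayanos, P.: Learning optimal fair classification trees: Trade-offs between interpretability, fairness, and accuracy. arXiv:2201.09932 (2022)
11. Lawless, C., Dash, S., Günlük, O., Wei, D.: Interpretable and fair Boolean rule sets via column generation. arXiv:2111.08466 (2021)
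12. Rosenbaum, P.R., Rubin, D.B.: The central role of the propensity score in observational studies for causal effects. Biometrika **70**(1), 41–55 (1983)
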